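# Barron Spaces on Bounded Domains: Nonexistence of a Norm Formula and the Exact Cost of Linear Weight Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

On $\mathbb R^d$, the least weight norm of a shallow ReLU network representing $f$ is the total variation of an explicit linear transform of $f$, and this transform returns the optimal weights. On a bounded domain, the corresponding description contains an infimum over all extensions of $f$. We prove that the infimum cannot be removed. For every bounded open set in dimension $d\ge2$, the Barron norm is not equivalent to the norm of any linear transform with values in a space of measures, in a mixed Lebesgue space with finite exponents, or in any Banach lattice of finite concavity. In particular, there is no bounded linear extension operator and no bounded linear formula for the weights. We then determine the loss incurred by approximate formulas on the unit ball. The best linear formula with $L^p$ error $\varepsilon$ inflates the weight norm by a factor of exact order $\log^2(1/\varepsilon)$ for $d=2$ and $\varepsilon^{-(d-2)/(2+4/p)}$ for $d\ge3$, for every $1\le p\le\infty$. The lower bound also applies to linear learners with arbitrarily many neurons and noiseless samples, even when the target is a single random neuron.

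## 1 Introduction

We first state the characterization problem, then describe the calculation behind its solution and compare the results with earlier work.

### 1.1 The Characterization Problem and Scope

For $\theta=(a,b)\in\Theta:=\mathbb S^{d-1}\times\mathbb R$, let $\sigma_\theta(x):=(a\cdot x-b)_+$. A finite signed measure $\mu\in\mathcal M(\Theta)$ defines the network

$$S[\mu](x):=\int_\Theta\big(\sigma_\theta(x)-\sigma_\theta(0)\big)\,d\mu(\theta).$$

For a finite network, the total variation $\|\mu\|$ is the path norm, which is the quantity penalized by weight decay. The representation cost of $f$ on a set $U\subset\mathbb R^d$ is

$$|f|_U:=\inf\{\|\mu\|: f-S[\mu]\text{ agrees on }U\text{ with an affine function}\}.$$

For a nonempty bounded open set $\Omega$, the *Barron space* $\mathcal B(\Omega)$ is the Banach space with norm

$$\|f\|_\Omega:=|f|_\Omega+\sup_\Omega|f|.$$

It is also called the ReLU variation space or $\mathcal R\mathrm{BV}^2(\Omega)$ (E, Ma and Wu, 2022; Parhi and Nowak, 2023; Siegel and Xu, 2023).

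The cost is explicit in two cases. On an interval it is the total variation of $f''$. On the whole space, Ongie et al. (2020) proved that

$$|f|_{\mathbb R^d}=\|\mu_f\|,\qquad \mu_f=c_d\,\mathcal R(-\Delta)^{(d+1)/2}f,\tag{1}$$

where $\mathcal R$ is the Radon transform. Approximation and estimation theorems, however, are usually stated on bounded domains. There, (1) gives only

$$|f|_\Omega=\inf\{\|\mu_F\|:F|_\Omega=f\}.$$

This leaves two questions open for $d\ge2$.

1. **Norm formula.** Is $\|f\|_\Omega$ equivalent to an integral norm of some linear transform of $f|_\Omega$?
2. **Weight formula.** Can weights of nearly minimal norm be obtained linearly from $f|_\Omega$? If not, how much is lost?

We answer both negatively on every bounded domain, and we find the exact order of the loss on the ball.

### 1.2 Frequency Method for the Boundary Obstruction

Both answers come from locating the part of the input space on which an oscillating parameter density acts.

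> **Frequency method.** Write $x=(t,y)\in\mathbb R^{d-1}\times\mathbb R$, and index neurons by the hyperplanes $y=u+s\cdot t$. For a bump function $w$, put
>
> $$f_{\omega,\tau}(t,y):=\int(y-u-s\cdot t)_+\,w(u,s)\,e^{i\omega(u+s\cdot\tau)}\,du\,ds.\tag{2}$$
>
> Differentiation gives
>
> $$\partial_y^2f_{\omega,\tau}(t,y)=e^{i\omega y}\int w(y-s\cdot t,s)\,e^{i\omega s\cdot(\tau-t)}\,ds.\tag{3}$$
>
> For large $\omega$, this is concentrated near $t=\tau$. A *frequency* in parameter space therefore selects a *position* in input space.
>
> If that position lies inside $\Omega$, the network has cost of order one. If it lies outside $\overline\Omega$, the cost tends to zero. Restriction to $\Omega$ thus acts as a sharp frequency cutoff on the parameter measure.
>
> The total variation norm does not tolerate such a cutoff. Paley's inequality shows that every bounded linear transform into an integral norm loses some visible frequencies near the edge. On the ball, the curvature of the edge makes the loss for weight formulas polynomial when $d\ge3$.

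Lemma 3 and Proposition 6 give the rigorous forms of this picture.

### 1.3 Related Work and Context

#### 1.3.1 Descriptions of the Barron Norm

Formula (1) and its consequences are developed by Ongie et al. (2020) and Parhi and Nowak (2021). Parhi and Nowak (2023) and Siegel and Xu (2023) treat bounded domains through the infimum over extensions. E and Wojtowytsch (2022) identify the space up to isomorphism in two special cases. Domingo-Enrich and Mroueh (2022) introduce a Radon seminorm for bounded open sets whose finiteness suffices for representability. DeVore et al. (2025) introduce larger, weighted spaces adapted to the domain.

If total variation is replaced by an $L^2$ norm of the parameter density, one obtains a Sobolev space (Liu, Mao and Xu, 2025; He and Tian, 2026). Our first theorem shows that the Barron norm itself has no description of this kind.

#### 1.3.2 Weight Formulas and Null Spaces

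The ridgelet transforms of Murata (1996), Candès (1998) and Sonoda and Murata (2017) are linear weight formulas. Sonoda, Ishikawa and Ikeda (2021) separate variables to split parameter distributions on $\mathbb R^d$ into visible and null modes. We use such a splitting on the ball. The null densities in Proposition 6(a) are those of Domingo-Enrich and Mroueh (2022). The ridge-polynomial identities go back to Marr (1974), Logan and Shepp (1975) and Petrushev (1998).

#### 1.3.3 Lower Bounds for Linear Methods

Earlier separations between neural networks and linear methods involve the number of features (Barron, 1993; Yehudai and Shamir, 2019) or the number of noisy samples (Parhi and Nowak, 2023). Our bound concerns the path norm and is independent of both.

#### 1.3.4 Banach-Space Techniques

The use of Paley's inequality to exclude lattice structure comes from the theory of the disc algebra; see Pełczyński (1977). Testing an operator against a bounded kernel with large trace is the classical trace-duality method for projection constants. The kernels used here are built from the null space of the network.

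### 1.4 Contributions and Organization

Section 2 isolates an inequality for Banach lattices. Section 3 applies it to networks and rules out norm formulas on every bounded domain (Theorem 4). Section 4 determines the exact cost of linear weight formulas on the ball (Theorem 7). Section 5 derives a consequence for finite networks, and Section 6 states the limits of the results. The appendices contain the full proofs.

## 2 Abstract Inequality for One-Sided Families

This section specifies the integral norms that we allow and records the one property of them that we need.

**Definition (Finite concavity).** A Banach lattice $E$ is *$q$-concave* with constant $M$ if

$$\Big(\sum_k\|x_k\|^q\Big)^{1/q}\le M\,\Big\|\Big(\sum_k|x_k|^q\Big)^{1/q}\Big\|$$

for all finite families in $E$. It has *finite concavity* if this holds for some $2\le q<\infty$.

Examples are the spaces of finite measures and all weighted, iterated $L^p$ and $\ell^p$ spaces with exponents in $[1,\infty)$. Thus Sobolev, Besov and Triebel–Lizorkin norms with such exponents have the form $\|Df\|_E$, with $D$ linear and $E$ of finite concavity. So do the norm in (1) and weighted $\ell^p$ norms of ridgelet coefficients.

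We complexify $E$ using the modulus $|x+ix'|=(x^2+x'^2)^{1/2}$.

**Lemma 1 (Lattice form of Paley's inequality).** *Let $E$ be $q$-concave with constant $M$, where $q\ge2$. Let $(x_j)$ be a finite family in its complexification, indexed by points $j\in\mathbb Z^r$ with $j_1\ge1$. If the indices $j^1,\dots,j^n$ satisfy $j_1^{k+1}\ge2j_1^k$, then*

$$\min_k\|x_{j^k}\|\le CMn^{-1/q}\sup_{z\in\mathbb T^r}\Big\|\sum_jx_je^{ij\cdot z}\Big\|,$$

*where $C$ is absolute.*

*Proof.* See Appendix A.1. The scalar inequality holds in the lattice order, and concavity converts it into an inequality between norms. ∎

## 3 Neural-Network Specialization: Nonexistence of a Norm Formula

We now construct one-sided families inside $\mathcal B(\Omega)$. Throughout, $d\ge2$ and $\Omega$ is a nonempty bounded open set. For a complex function, $|f|_\Omega$ and $\|f\|_\Omega$ denote the sums over its real and imaginary parts.

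### 3.1 Visible and Invisible Wave Packets

We use three standard facts about the whole space.

**Lemma 2 (Whole-space estimates).**

(a) *If $A:\mathbb R^d\to\mathbb R^m$ is affine and its linear part has norm at most $K$, then $|H\circ A|_{\mathbb R^d}\le K|H|_{\mathbb R^m}$.*

(b) *If $H$ is smooth and supported in $\{|x|\le R\}\subset\mathbb R^m$, then $|H|_{\mathbb R^m}\le C_{m,R}\|H\|_{C^{m+3}}$.*

(c) *If $|f|_{\mathbb R^d}<\infty$, there is a unique even measure $\mu_f$ such that $f-S[\mu_f]$ is affine. It depends linearly on $f$, and $\|\mu_f\|=|f|_{\mathbb R^d}$.*

*Proof.* Part (c) is due to Ongie et al. (2020, Lemma 10 and Theorem 1). Parts (a) and (b) are verified in Appendix A.2. ∎

Fix $w\in C_c^\infty(\mathbb R\times\mathbb R^{d-1})$ with $w\ge0$ and $\int w=1$. The *focus* of the smooth function $f_{\omega,\tau}$ in (2) is the compact set

$$K_\tau:=\{(\tau,u+s\cdot\tau):(u,s)\in\operatorname{supp}w\}.$$

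**Lemma 3 (Wave packets).** *Fix $\tau$ and let $\omega\to\infty$.*

(a) *The function $f_{\omega,\tau}$ and its gradient tend to zero uniformly on bounded sets.*

(b) *If $K_\tau\cap\overline\Omega=\emptyset$, then $\|f_{\omega,\tau}\|_\Omega\to0$.*

(c) *If $K_\tau\subset\Omega$, then $|f_{\omega,\tau}|_\Omega\ge1/2$ for all large $\omega$.*

*Proof.* See Appendix A.3. Part (b) follows from nonstationary phase in (3). Part (c) uses a test function concentrated at the focus. ∎

### 3.2 The Nonexistence Theorem

The first main result requires neither convexity nor regularity of the boundary.

**Theorem 4 (No norm formula).** *Let $E$ be a Banach lattice of finite concavity, and let $D:\mathcal B(\Omega)\to E$ be bounded and linear. Then there are $f_n\in C^\infty(\mathbb R^d)$ with*

$$|f_n|_\Omega=1,\qquad\|Df_n\|_E+\sup_\Omega|f_n|\longrightarrow0.$$

*In particular, $\|Df\|_E+\sup_\Omega|f|$ is not equivalent to $\|f\|_\Omega$.*

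*Proof.* See Appendix A.4. We place $n$ foci inside $\Omega$ at lacunary distances from an extreme level of a hyperplane section. A Fejér sum of packets has bounded Barron norm, and its terms beyond that level are invisible. Lemma 1 then applies. ∎

**Corollary 5.** *None of the following exists:*

(a) *a closed linear operator from $C(\overline\Omega)$ into a Banach lattice of finite concavity whose domain is exactly $\mathcal B(\Omega)$;*

(b) *a bounded linear map $L:\mathcal B(\Omega)\to\mathcal M(\Theta)$ such that $f-S[Lf]$ is affine on $\Omega$ for every $f$;*

(c) *a linear extension operator $f\mapsto F$ with $|F|_{\mathbb R^d}\le C\|f\|_\Omega$.*

*Proof.* In (a), the graph norm and $\|\cdot\|_\Omega$ are complete norms on the same space, and both dominate the supremum norm. They are equivalent by the closed graph theorem, contrary to Theorem 4. In (b), we have $|f|_\Omega\le\|Lf\|$, which contradicts Theorem 4 with $D=L$. An operator as in (c) gives one as in (b) by setting $Lf=\mu_F$. ∎

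Part (a) excludes even a membership criterion of the form "$f$ is Barron if and only if $Df\in E$" for closed $D$.

## 4 Neural-Network Specialization: Null Space and Exact Cost on the Ball

Since exact weight formulas do not exist, we turn to approximate ones on the open unit ball $B$.

### 4.1 Visible and Null Modes

Neurons outside $\Theta_0:=\mathbb S^{d-1}\times(-1,1)$ are affine on $B$. On $\Theta_0$, write $b=\cos\psi$ with $0<\psi<\pi$. Let $da$ be the uniform probability measure on the sphere, and put $d\theta:=da\,d\psi/\pi$. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$.

We also use the modified neuron

$$\Gamma(t,b):=\tfrac12\big(|t-b|-1+tb\big),\qquad S_0[\mu](x):=\int_{\Theta_0}\Gamma(a\cdot x,b)\,d\mu(\theta).$$

On $[-1,1]^2$, the function $\Gamma$ vanishes when $t=\pm1$ or $b=\pm1$. The difference $S_0[\mu]-S[\mu]$ is affine on $B$.

**Proposition 6 (Null space).** *Let $Y\in\mathcal H_l$ and $n\ge1$.*

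(a) *If $n\le l-2$, then $\int Y(a)\sin(n\psi)\,\sigma_\theta\,d\theta=0$ on $B$.*

(b) *Suppose that $\mu\in\mathcal M(\Theta_0)$ and that $S_0[\mu]$ is affine on $B$. Then $S_0[\mu]=0$ on $B$. Moreover, $\int Y(a)\sin(n\psi)\,d\mu=0$ whenever $n\ge l-1$ and $n+l$ is odd.*

*Proof.* See Appendix B.1. The Funk–Hecke formula separates $a$ from $b$, and orthogonality of ridge polynomials identifies the visible degrees. ∎

### 4.2 The Optimal Linear Formula

Let $[g]_p$ denote the distance in $L^p(B)$ from $g$ to the affine functions.

**Definition (Cost of linearity).** Let $\Lambda_p(\varepsilon)$ be the infimum of $\|L\|$ over all bounded linear maps $L:\mathcal B(B)\to\mathcal M(\Theta)$ satisfying

$$\big[f-S[Lf]\big]_p\le\varepsilon\|f\|_B\qquad\text{for all }f\in\mathcal B(B).$$

Without the requirement of linearity, the corresponding factor is at most one, even for $\varepsilon=0$.

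**Theorem 7 (Exact order).** *Let $1\le p\le\infty$. For all sufficiently small $\varepsilon>0$,*

$$\Lambda_p(\varepsilon)\asymp\kappa_{d,p}(\varepsilon):=\begin{cases}\log^2(1/\varepsilon),&d=2,\\[2pt] \varepsilon^{-\frac{d-2}{2+4/p}},&d\ge3.\end{cases}$$

*The constants depend only on $d$ and $p$.*

For $d\ge3$, the cost is therefore of order $\varepsilon^{-(d-2)/4}$ in $L^2$ and $\varepsilon^{-(d-2)/2}$ in the uniform norm. Appendix B.6 deduces the theorem from the next two propositions.

The lower bound uses only the fact that a linear formula annihilates the null modes. Call a weak-\* measurable family $(\nu_\theta)_{\theta\in\Theta_0}$ in $\mathcal M(\Theta)$ *consistent* if $\int\|\nu_\theta\|\,d\theta<\infty$ and

$$\int Y(a)\sin(n\psi)\,\nu_\theta\,d\theta=0\qquad(Y\in\mathcal H_l,\ 1\le n\le l-2).\tag{4}$$

Here $\nu_\theta$ plays the role of the weights returned for the target $\sigma_\theta$.

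**Proposition 8 (Average lower bound).** *For small $\varepsilon$, every consistent family with $\int[S[\nu_\theta]-\sigma_\theta]_p\,d\theta\le\varepsilon$ satisfies*

$$\int\|\nu_\theta\|\,d\theta\gtrsim\kappa_{d,p}(\varepsilon).$$

*Proof.* See Appendices B.2 and B.3. We test the family against a kernel that is large on the diagonal and becomes uniformly small after null modes are added. ∎

For the upper bound, fix an even $\varrho\in C_c^\infty(\mathbb R)$ with $\varrho(0)=1$. Let $C_m$ be the Gegenbauer polynomials defined by

$$\sum_{m\ge0}C_m(t)z^m=(1-2tz+z^2)^{-d/2}.$$

Given $f\in\mathcal B(B)$, choose $\mu\in\mathcal M(\Theta_0)$ such that $f-S_0[\mu]$ is affine. Let $L_Nf$ be the measure whose density with respect to $d\theta$ is

$$2\sum_{n\ge1}\varrho(n/N)\sin(n\psi)\int C_{n+1}(a\cdot a')\sin(n\psi')\,d\mu(\theta').\tag{5}$$

**Proposition 9 (Matching construction).** *Let $N\ge2$.*

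(a) *The measure $L_Nf$ depends only on $f$, and does so linearly. Its error satisfies $[f-S[L_Nf]]_\infty\lesssim N^{-1}|f|_B$. Moreover, $\|L_N\|\lesssim\log^2N$ if $d=2$, and $\|L_N\|\lesssim N^{(d-2)/2}$ if $d\ge3$.*

(b) *If $d\ge3$, there is a linear map $L_N'$ with*

$$\|L_N'\|\lesssim N^{(d-2)/2},\qquad\big[f-S[L_N'f]\big]_p\lesssim N^{-1-2/p}|f|_B.$$

*Proof.* See Appendices B.4 and B.5. The generating function sums the kernel in (5). For (b), we correct the residual scale by scale away from the boundary. ∎

## 5 Further Developments: Finite Networks Trained by Linear Methods

The obstruction also affects finite networks and finite samples. A *linear learner* chooses points $x_1,\dots,x_m\in B$, neurons $\theta_1,\dots,\theta_W\in\Theta$ and a matrix $A\in\mathbb R^{W\times m}$. These choices may be random, but they are independent of the target $f$. The learner returns

$$\hat f=\sum_{i=1}^Wc_i\sigma_{\theta_i}+\ell,\qquad c=A\,(f(x_1),\dots,f(x_m))^\top,$$

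where the affine function $\ell$ may be chosen in any way.

This includes ridge regression and minimum-$\ell^2$ interpolation with random features. It also includes gradient descent on the output layer for the square loss, started at zero with a prescribed schedule.

**Corollary 10 (Learning one neuron).** *Let $f=\sigma_\theta$, with $\theta$ drawn from $d\theta$. If a linear learner has $\mathbb E\|\hat f-f\|_{L^p(B)}\le\varepsilon$ and $\varepsilon$ is small, then*

$$\mathbb E\|c\|_1\gtrsim\kappa_{d,p}(\varepsilon),$$

*uniformly in $m$ and $W$.*

*Proof.* Condition on the learner's choices. Then $\nu_\theta=\sum_{i,j}A_{ij}\sigma_\theta(x_j)\delta_{\theta_i}$ is consistent by Proposition 6(a), and $\|\nu_\theta\|\le\|c\|_1$. By Markov's inequality, the mean error over $\theta$ is at most $2\varepsilon$ with probability at least $1/2$. Apply Proposition 8 on that event. ∎

The target itself has path norm one.

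## 6 Discussion

We record what the two theorems cover and what they leave undecided.

### 6.1 The Class of Formulas

Some restriction on $E$ is necessary in Theorem 4, because every Banach space embeds isometrically into an $\ell^\infty$ space through its dual. That embedding merely rewrites the minimization defining the norm as a maximization. The theorem does not exclude such variational descriptions, nor nonlinear ones. The assumptions $d\ge2$ and $\Omega$ bounded cannot be dropped, as the interval and the whole space show.

### 6.2 The Quantitative Bounds

Theorem 7 concerns a fixed dimension as $\varepsilon\to0$, and we do not track its constants in $d$. Its proof uses the geometry of the ball. We have not determined the order for other domains, such as the cube.

Corollary 10 shows that linear training must produce a large path norm. This weakens bounds that are stated in terms of that norm, but it is not itself a lower bound on test error.

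## 7 Conclusion

The Radon formula for the cost of a shallow ReLU network has no analogue on any bounded domain in dimension at least two. Restriction to a domain cuts the parameter frequencies sharply, and no linear transform into a lattice of finite concavity reproduces the resulting norm. On the ball, we determined the exact price of computing weights linearly in every $L^p$ norm. Its exponent grows linearly with the dimension.

## Appendix A: Proofs for General Domains

### A.1 Proof of the Lattice Inequality

Paley (1933) proved that

$$\Big(\sum_k|\hat g(n_k)|^2\Big)^{1/2}\le C\|g\|_{L^1(\mathbb T)}$$

for analytic trigonometric polynomials $g$ and positive integers with $n_{k+1}\ge2n_k$. Apply this in $z_1$, integrate in the other variables, and use Minkowski's inequality. For complex scalars $x_j$, we obtain

$$\Big(\sum_k|x_{j^k}|^q\Big)^{1/q}\le\Big(\sum_k|x_{j^k}|^2\Big)^{1/2}\le C\int_{\mathbb T^r}\Big|\sum_jx_je^{ij\cdot z}\Big|\,dz,$$

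where $dz$ is normalized.

Both ends are continuous, positively homogeneous functions of finitely many real variables. The inequality therefore holds in any Banach lattice, by Krivine's functional calculus (Lindenstrauss and Tzafriri, 1979, Theorem 1.d.1). In a lattice of functions, this just means applying it pointwise. Taking norms and using $q$-concavity gives

$$\Big(\sum_k\|x_{j^k}\|^q\Big)^{1/q}\le CM\sup_z\Big\|\sum_jx_je^{ij\cdot z}\Big\|,$$

which proves Lemma 1. ∎

### A.2 Proof of the Whole-Space Estimates

The composition of a neuron with $A$ is either constant or a multiple of a neuron, with factor at most $K$. Pushing the measure forward proves Lemma 2(a).

For (b), Fourier inversion in polar coordinates gives

$$H(x)=\int_{\mathbb S^{m-1}}G(a,a\cdot x)\,da,\qquad G(a,b)=c_m\int_{\mathbb R}\hat H(\omega a)|\omega|^{m-1}e^{i\omega b}\,d\omega.$$

The function $|\omega|^{m+1}\hat H(\omega a)$ and its first two derivatives in $\omega$ have $L^1$ norms at most $C_{m,R}\|H\|_{C^{m+3}}$. Hence

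$$|\partial_b^2G(a,b)|\lesssim\|H\|_{C^{m+3}}(1+b^2)^{-1}.$$

The finite measure $\partial_b^2G\,da\,db$ represents $H$ up to an affine function. ∎

### A.3 Proof of the Wave-Packet Lemma

**(a)** The amplitude $(y-u-s\cdot t)_+w(u,s)$ and its first derivatives in $(t,y)$ have bounded variation in $u$, uniformly for bounded $(t,y)$. One integration by parts in $u$ gives the bound $O(1/\omega)$.

**(b)** Choose a bounded open set $\Omega'\supset\overline\Omega$ at positive distance from $K_\tau$. Every second derivative of $f_{\omega,\tau}$ has the form (3), up to sign, with an extra monomial in $s$ in the amplitude.

If the amplitude is not identically zero at $(t,y)\in\Omega'$, then $(t,y)$ lies on a hyperplane from $\operatorname{supp}w$. Its distance to $K_\tau$ is then at most $C|t-\tau|$, so $|t-\tau|\ge c>0$. Repeated integration by parts in $s$ shows that all derivatives of order at least two tend to zero uniformly on $\Omega'$.

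Together with (a), this gives $f_{\omega,\tau}\to0$ in $C^{d+3}(\Omega')$. Multiply by a cutoff in $C_c^\infty(\Omega')$ equal to one on $\Omega$, and apply Lemma 2(b).

**(c)** For $\varphi\in C_c^\infty(\Omega)$, put $X\varphi(u,s):=\int\varphi(t,u+s\cdot t)\,dt$. If the neuron $\sigma_\theta$ has hyperplane $y=u+s\cdot t$, then

$$\int\sigma_\theta\,\partial_y^2\varphi=|a_d|\,X\varphi(u,s).$$

Neurons with $a_d=0$ and affine functions give zero. Consequently,

$$\Big|\int g\,\partial_y^2\varphi\Big|\le|g|_\Omega\sup|X\varphi|.\tag{6}$$

Choose $\beta\in C_c^\infty(\mathbb R)$ with $0\le\beta\le1$, with $\{\tau\}\times\operatorname{supp}\beta\subset\Omega$, and with $\beta(y)=1$ whenever $(\tau,y)\in K_\tau$. Choose a probability density $\eta\in C_c^\infty(\mathbb R^{d-1})$ so concentrated at zero that $\operatorname{Re}\hat\eta(s)\ge3/4$ on $\operatorname{supp}w$. For large $\omega$, the function

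$$\varphi(t,y):=\omega^{d-1}\eta(\omega(t-\tau))\,\beta(y)\,e^{-i\omega y}$$

is supported in $\Omega$, and

$$X\varphi(u,s)=e^{-i\omega(u+s\cdot\tau)}\int\eta(v)\,\beta(u+s\cdot\tau+s\cdot v/\omega)\,e^{-is\cdot v}\,dv.$$

Thus $|X\varphi|\le1$ everywhere. By dominated convergence,

$$\int f_{\omega,\tau}\,\partial_y^2\varphi=\int w\,e^{i\omega(u+s\cdot\tau)}X\varphi\,du\,ds\longrightarrow\int w(u,s)\hat\eta(s)\,du\,ds.$$

The limit has modulus at least $3/4$, so (6) proves the claim. ∎

### A.4 Proof of the Nonexistence Theorem

**Choice of a hyperplane.** On the open set of pairs $(u,s)$ whose hyperplane meets $\Omega$, define

$$m(u,s):=\sup\{t_1:(t,u+s\cdot t)\in\Omega\}.$$

This function is finite and lower semicontinuous. By Baire's theorem, it has a point of continuity $(u_0,s_0)$. Put $m_0:=m(u_0,s_0)$. The section $U:=\{t:(t,u_0+s_0\cdot t)\in\Omega\}$ is open, so the supremum $m_0$ is not attained on it.

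**Choice of the foci.** Fix $n$. Choose rational points $\tau^n,\tau^{n-1},\dots,\tau^1\in U$, in this order, such that the numbers $\delta_k:=m_0-\tau_1^k>0$ satisfy $\delta_{k+1}\ge4\delta_k$. Choose a rational $c\in(m_0,m_0+\delta_1)$. Let $Q$ be a common denominator of $c$ and of all coordinates of the $\tau^k$, and put

$$\tau(j):=ce_1-j/Q,\qquad j\in\mathbb Z^{d-1}.$$

Then $\tau^k=\tau(j^k)$ for indices with $j_1^k\ge1$. They satisfy $j_1^{k+1}\ge2j_1^k$, because

$$c-\tau_1^{k+1}\ge4\delta_k\ge2(c-\tau_1^k).$$

Choose an open neighborhood $V$ of $(u_0,s_0)$, of diameter at most one, on which $\sup m<c$ and $(\tau^k,u+s\cdot\tau^k)\in\Omega$ for every $k$. Take $w$ supported in $V$. Then $K_{\tau^k}\subset\Omega$.

If $j_1\le0$, then $K_{\tau(j)}$ misses $\overline\Omega$. Otherwise there would be points of $\Omega$ arbitrarily close to $(\tau(j),u+s\cdot\tau(j))$ for some $(u,s)\in V$. They would lie on hyperplanes $(u',s)\in V$, giving $\sup_Vm\ge\tau(j)_1\ge c$.

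**A bounded one-sided family.** Let $F\ge0$ be a product Fejér kernel on $\mathbb T^{d-1}$ with $\hat F(0)=1$ and $\hat F(j^k)\ge1/2$ for all $k$. The finite sum

$$g_z:=\sum_j\hat F(j)e^{ij\cdot z}f_{\omega,\tau(j)}$$

is a network of the form (2) with density

$$w(u,s)\,e^{i\omega(u+cs_1)}F(z-\omega s/Q).$$

Since $wF\ge0$, the Riemann–Lebesgue lemma shows that the $L^1$ norm of this density tends to one, uniformly in $z$. The functions $(y-u-s\cdot t)_+$ with $(u,s)\in V$ have Barron norms bounded independently of $n$. By Lemma 3(b), the finitely many terms with $j_1\le0$ tend to zero in $\mathcal B(\Omega)$. Hence, for large $\omega$,

$$\sup_z\Big\|\sum_{j_1\ge1}\hat F(j)e^{ij\cdot z}f_{\omega,\tau(j)}\Big\|_\Omega\le C_\Omega,$$

with $C_\Omega$ independent of $n$.

**Conclusion.** By Lemma 3(a,c), we may also take $\omega$ so large that $|f_{\omega,\tau^k}|_\Omega\ge1/2$ and $\sup_\Omega|f_{\omega,\tau^k}|\le1/n$ for every $k$. Apply Lemma 1 to $x_j=\hat F(j)Df_{\omega,\tau(j)}$. For some $k$,

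$$\|Df_{\omega,\tau^k}\|\le C_\Omega'M\|D\|\,n^{-1/q}.$$

The real or imaginary part of this packet has cost at least $1/4$. Dividing that part by its cost gives $f_n$. ∎

## Appendix B: Proofs for the Unit Ball

Implicit constants in this appendix depend only on $d$ and $p$.

Let $P_l^{(D)}$ be the zonal polynomial of degree $l$ on $\mathbb S^{D-1}$, normalized by $P_l^{(D)}(1)=1$. Write $P_l=P_l^{(d)}$ and $z_l=\dim\mathcal H_l$, so that $z_l\asymp l^{d-2}$ for $l\ge1$. The reproducing kernel of $\mathcal H_l$ is $z_lP_l(a\cdot a')$. For $Y\in\mathcal H_l$, the Funk–Hecke formula states that

$$\int G(a\cdot\xi)Y(a)\,da=Y(\xi)\,c_d\int_{-1}^1G(t)P_l(t)(1-t^2)^{(d-3)/2}dt.$$

The Poisson kernel identity $\sum_lz_lP_l(t)r^l=(1-r^2)(1-2tr+r^2)^{-d/2}$ gives

$$C_m=\sum_{l\le m,\ l\equiv m\ (\mathrm{mod}\ 2)}z_lP_l.\tag{7}$$

These facts can be found in Dai and Xu (2013).

### B.1 Proof of the Null-Space Proposition

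Let $U_m$ denote the Chebyshev polynomials of the second kind, so that $\sin(n\psi)=U_{n-1}(b)\sin\psi$.

**(a)** For $|t|\le1$, the integral $\int_{-1}^1(t-b)_+U_{n-1}(b)\,db$ is a polynomial in $t$ of degree $n+1<l$. After the substitution $t=a\cdot x$, it is orthogonal to $Y(a)$.

**(b)** The function $\Gamma(a\cdot x,b)$ and the stated test functions are even in $\theta$. We may therefore assume that $\mu$ is even. Let $\mu_Y$ be the image of $Y(a)\mu$ under $\theta\mapsto b$, and put

$$G(t):=\int\Gamma(t,b)\,d\mu_Y(b).$$

Then $G''=\mu_Y$ on $(-1,1)$, $G(\pm1)=0$, and $G$ has the parity of $l$. Two applications of Funk–Hecke give, for $x=r\xi$ with $|\xi|=1$,

$$Y(\xi)\int S_0[\mu](r\xi')Y(\xi')\,d\xi'=\int Y(a)G(a\cdot x)\,da.\tag{8}$$

Since $S_0[\mu]$ is affine, the left side is affine in $x$.

Expand $G=\sum_mg_mC_m$ in $L^2((1-t^2)^{(d-1)/2}dt)$. The right side of (8) is then $\sum_mg_mQ_m$ in $L^2(B)$, where

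$$Q_m(x):=\int Y(a)C_m(a\cdot x)\,da.$$

The average of a polynomial over the slice $B\cap\{a\cdot x=t\}$ is a polynomial in $t$ of no larger degree. Hence $C_m(a\cdot x)$, and with it $Q_m$, is orthogonal on $B$ to all polynomials of degree below $m$. The $Q_m$ are thus mutually orthogonal, and $g_mQ_m=0$ for $m\ge2$.

If $m\ge l$ and $m\equiv l\pmod 2$, then $Q_m\ne0$ for $Y\ne0$. Indeed, its leading part is a nonzero multiple of

$$|x|^mY(\xi)\int_{-1}^1t^mP_l(t)(1-t^2)^{(d-3)/2}dt,$$

and the integral is positive by Rodrigues' formula. It follows that $G$ is a polynomial of degree at most $\max(1,l-2)$.

For $l\le3$, the boundary values force $G=0$. The cases $l=0,1$ of (8) then show that the affine function $S_0[\mu]$ vanishes. For $l\ge4$, the measure $\mu_Y$ has a polynomial density of degree at most $l-4<n-1$. This density is orthogonal to $\sqrt{1-b^2}\,U_{n-1}(b)=\sin(n\psi)$. ∎

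### B.2 Proof of the Lower Bound for $d\ge3$

Write $\Lambda:=\int\|\nu_\theta\|\,d\theta$, and let $p'$ be the conjugate exponent of $p$.

**Step 1: coefficients of a neuron.** On the unit sphere,

$$\sigma_\theta(\xi)=\sum_l\lambda_l(b)z_lP_l(a\cdot\xi),\qquad\lambda_l(b)=c_d\int_{-1}^1(t-b)_+P_l(t)(1-t^2)^{(d-3)/2}dt.$$

Let $l\ge2$. Then $\lambda_l(b)=0$ for $|b|\ge1$, and Rodrigues' formula gives

$$\lambda_l(\cos\psi)=\frac{c_d}{d^2-1}\,\sin^{d+1}\!\psi\;P_{l-2}^{(d+4)}(\cos\psi).$$

The function $\sin^{d+2}\!\psi\,P_{l-2}^{(d+4)}(\cos\psi)^2$ is uniformly $O(l^{-d-2})$ by Szegő (1975, (7.33.6)). Its integral over $(0,\pi)$ has exact order $l^{-d-2}$, since it is a constant divided by the dimension of the harmonics of degree $l-2$ on $\mathbb S^{d+3}$. A fixed fraction of this integral therefore comes from a fixed compact subinterval. With $v(\psi):=\sin^{d+2}\psi$, we obtain

$$\sup_b|\lambda_l(b)|\lesssim l^{-(d+2)/2},\qquad\int v(\psi)\lambda_l(b)^2\,d\theta\gtrsim l^{-d-2}.\tag{9}$$

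Also, $v(\psi)\lambda_l(\cos\psi)$ is a sine polynomial of degree at most $l+2d+1$.

**Step 2: a test function in the boundary layer.** Fix a nonzero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$, and put $K_N:=\sum_l\chi(l/N)z_lP_l$ for $N\ge2$. For every $A>0$, the localization estimate of Dai and Xu (2013, Section 2.6) gives

$$|K_N(\cos\vartheta)|\le C_AN^{d-1}(1+N\vartheta)^{-A}.$$

Define $\Phi_\theta(\xi):=\int K_N(\xi\cdot\xi')\sigma_\theta(\xi')\,d\xi'$.

The kernel annihilates affine functions. Subtract from $\sigma_\theta$ the affine piece that is active at $\xi$. The remainder at $\xi'$ is at most $|\xi-\xi'|$ in modulus, and it vanishes if $|\xi-\xi'|<|a\cdot\xi-b|$. Therefore

$$|\Phi_\theta(\xi)|\lesssim N^{-1}(1+N|a\cdot\xi-b|)^{-2}.$$

Since $a\cdot\xi$ has a bounded density for $d\ge3$,

$$\|\Phi_\theta\|_{L^q(\mathbb S^{d-1})}\lesssim N^{-1-1/q}\qquad(1\le q\le\infty).$$

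For a constant $\delta\in(0,1)$, define $\varphi_\theta\in L^\infty(B)$ by

$$\int_Bg\varphi_\theta=\frac N\delta\int_{1-\delta/N}^1\int g(r\xi)\Phi_\theta(\xi)\,d\xi\,dr.$$

It annihilates affine functions, and $\|\varphi_\theta\|_{p'}\lesssim\delta^{-1/p}N^{-2+2/p}$. Put

$$H(\theta,\theta'):=v(\psi)\int_B\sigma_{\theta'}\varphi_\theta=\sum_l\chi(l/N)\,z_l\,v(\psi)\lambda_l(b)\,\tilde\lambda_l(b')\,P_l(a\cdot a').\tag{10}$$

Here $\tilde\lambda_l(b')$ is the average of $r\lambda_l(b'/r)$ over $r\in[1-\delta/N,1]$. It is continuous, is supported in $[-1,1]$, and obeys the first bound in (9).

**Step 3: the trace is large.** Replacing $\sigma_\theta(r\xi)$ by $\sigma_\theta(\xi)$ changes it by at most $\delta/N$. Hence

$$\int_B\sigma_\theta\varphi_\theta=\sum_l\chi(l/N)z_l\lambda_l(b)^2+O(\delta N^{-3}).$$

By (9), we can fix $\delta$ so that $\int H(\theta,\theta)\,d\theta\ge cN^{-3}$ for all large $N$. The accuracy assumption now gives

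$$\iint H(\theta,\theta')\,d\nu_\theta(\theta')\,d\theta=\int v(\psi)\int_BS[\nu_\theta]\varphi_\theta\;d\theta\ \ge\ cN^{-3}-C\varepsilon N^{-2+2/p}.\tag{11}$$

**Step 4: the kernel is small modulo null modes.** Put $J:=2d+4$. Let $\tilde H$ be obtained from the sum in (10) by replacing $P_l$ with

$$\tilde P_l:=\sum_{k=0}^{d-2}(-1)^k\binom{d-2}{k}P_{l+kJ}.$$

As a function of $\theta$, each term with $k\ge1$ has harmonic degree $l+kJ$ and sine degree at most $l+2d+1\le l+kJ-2$. By (4), replacing $H$ with $\tilde H$ does not change the left side of (11).

Laplace's integral formula states that

$$P_l(\cos\vartheta)=\mathbb E\,\zeta^l,\qquad\zeta=\cos\vartheta+iT\sin\vartheta,$$

where $T$ has density proportional to $(1-t^2)^{(d-4)/2}$ on $(-1,1)$. Thus

$$\tilde P_l(\cos\vartheta)=\mathbb E\,\zeta^l(1-\zeta^J)^{d-2}.$$

Since $J$ is even and $|\zeta|\le1$, we have $|1-\zeta^J|\le\frac J2|1-\zeta^2|\le2J\sin\vartheta$. Moreover, $|\zeta|^2=1-(1-T^2)\sin^2\vartheta$, so

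$$\mathbb E|\zeta|^l\le\mathbb E\,e^{-l(1-T^2)\sin^2\vartheta/2}\lesssim(l\sin^2\vartheta)^{-(d-2)/2}.$$

The powers of $\sin\vartheta$ cancel, and $\sup|\tilde P_l|\lesssim l^{-(d-2)/2}$. By (9),

$$\sup|\tilde H|\lesssim N\cdot N^{d-2}\cdot N^{-d-2}\cdot N^{-(d-2)/2}=N^{-3-(d-2)/2}.$$

Inserting this in (11) gives

$$C\Lambda N^{-(d-2)/2}\ge c-C\varepsilon N^{1+2/p}.$$

Take $N=(c'/\varepsilon)^{1/(1+2/p)}$ with $c'$ small. Then $\Lambda\gtrsim N^{(d-2)/2}\asymp\kappa_{d,p}(\varepsilon)$. ∎

### B.3 Proof of the Lower Bound for $d=2$

Keep $\Lambda$ as above and write $a=(\cos\alpha,\sin\alpha)$. Let $e_{l,n}(\theta):=e^{il\alpha}\sin(n\psi)$ on $\Theta_0$, extended by zero to $\Theta$.

**Step 1: visible coefficients are nearly preserved.** Let $|l|<n\le N$, with $n+l$ odd. Integration along a chord gives Marr's formula

$$\int_{B\cap\{a'\cdot x=b'\}}U_{n-1}(a\cdot x)=\frac2n\sin(n\psi')\,U_{n-1}(a\cdot a').$$

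By (7), the polynomial

$$Z(x):=\frac n2\int e^{il\alpha}U_{n-1}(a\cdot x)\,da$$

therefore has chord integrals $e_{l,n}$. By Markov's inequality, its derivatives of order $k\le2$ are $O(N^{2+2k})$ on $B$.

Choose a cutoff $\beta\in C_c^\infty(B)$ equal to one for $|x|\le1-N^{-6}$, with derivatives of order $k$ bounded by $O(N^{6k})$. Put $\varphi:=\Delta(\beta Z)$. Then $\|\varphi\|_\infty\lesssim N^{14}$, and $\varphi$ annihilates affine functions.

The distribution $\Delta\sigma_\theta$ is arc length on the line $a\cdot x=b$. Each chord meets $\{\beta\ne1\}$ in length $O(N^{-3})$. Hence $\int\sigma_\theta\varphi=e_{l,n}(\theta)+O(1/N)$ uniformly on $\Theta$. The accuracy assumption yields

$$\iint\overline{e_{l,n}(\theta)}\,e_{l,n}(\theta')\,d\nu_\theta(\theta')\,d\theta=\frac12+O\Big(\frac{1+\Lambda}N+\varepsilon N^{14}\Big).\tag{12}$$

The same holds with $-n$ in place of $n$.

**Step 2: a bounded kernel.** Let $j,k$ range over the odd integers with $3\le|j|,|k|\le N$, and put $n=(j+k)/2$ and $l=(j-k)/2$. Define

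$$K(\theta,\theta'):=\sum_{j,k}\frac1{jk}\,\overline{e_{l,n}(\theta)}\,e_{l,n}(\theta').$$

The sums $\sum_je^{ij\phi}/j$ are bounded uniformly in $N$ and $\phi$. Expanding the two sines writes $K$ as a combination of four products of two such sums. Thus $|K|\lesssim1$.

If $jk<0$, then $|l|\ge|n|+3$, and the term integrates to zero by (4). If $jk>0$, then (12) applies. Since $\sum_{jk>0}1/(jk)\asymp\log^2N$, the choice $N=\varepsilon^{-1/15}$ shows that either $\Lambda\gtrsim N$ or $\Lambda\gtrsim\log^2N$. Both alternatives prove the claim. ∎

### B.4 Proof of the Basic Construction

**Independence of the representation.** By (7), formula (5) involves $\mu$ only through the coefficients in Proposition 6(b). Hence $L_Nf$ depends only on $f$, linearly. The same proposition shows that this is also true of $S_0[\mu]$.

**Error.** The function

$$G_n(t):=\int_0^\pi\Gamma(t,\cos\psi)\sin(n\psi)\,d\psi$$

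satisfies $G_n''=U_{n-1}$. It is a polynomial of degree $n+1$ with the parity of $n+1$. By (7),

$$\int G_n(a\cdot x)C_{n+1}(a\cdot a')\,da=G_n(a'\cdot x).$$

Consequently, the residual $e:=S_0[\mu]-S_0[L_Nf]$ has the form

$$e(x)=\int R_\psi(a\cdot x)\,d\mu(\theta),\qquad R_\psi(t):=\Gamma(t,\cos\psi)-\frac2\pi\sum_{n\ge1}\varrho(n/N)G_n(t)\sin(n\psi).\tag{13}$$

Let $\tilde\Gamma(t,\psi)$ be the odd $2\pi$-periodic extension of $\Gamma(t,\cos\psi)$ from $0<\psi<\pi$, and set it to zero for $|t|>1$. The subtracted series in (13) is the convolution of $\tilde\Gamma$ in $\psi$ with $N\check\varrho(N\cdot)$. Here $\check\varrho$ is an even Schwartz function of integral one.

The measure $\partial_t^2\tilde\Gamma(\cdot,\psi)$ has total variation at most two on $\mathbb R$. For $|t|<1$ and $0<\psi<\pi$,

$$\partial_\psi\tilde\Gamma(t,\psi)=-\tfrac12\sin\psi\,\big(\operatorname{sign}(\cos\psi-t)+t\big).$$

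This derivative is bounded. It is also Lipschitz as a map from $\psi\in\mathbb R$ to $L^1(dt)$. First- and second-order Taylor estimates, the latter using evenness of $\check\varrho$, give

$$\|R_\psi''\|_{\mathcal M(\mathbb R)}\lesssim1,\qquad\|R_\psi\|_\infty\lesssim N^{-1},\qquad\|R_\psi\|_{L^1(\mathbb R)}\lesssim N^{-2}.\tag{14}$$

The middle bound proves the error estimate, after taking the infimum over $\mu$.

**Cost.** By the product formula for sines, it suffices to bound

$$I:=\int_0^\pi\int_{\mathbb T}\Big|\sum_{n\ge1}\varrho(n/N)C_{n+1}(\cos\vartheta)e^{in\phi}\Big|\,d\phi\;\sin^{d-2}\vartheta\,d\vartheta.$$

Put $r=e^{-1/N}$ and $\varrho_1(s)=e^s\varrho(s)$, so that $\varrho(n/N)=\varrho_1(n/N)r^n$. Since $\varrho_1\in C_c^\infty$, the multipliers $\varrho_1(n/N)$ are uniformly bounded on $L^1(\mathbb T)$. Also,

$$\sum_{n\ge1}C_{n+1}(t)z^n=z^{-1}\big[(1-2tz+z^2)^{-d/2}-1-dtz\big].$$

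Let $A(\phi):=|1-re^{i\phi}|$, which is comparable to $N^{-1}+|\phi|$ for $|\phi|\le\pi$. Then

$$I\lesssim1+\iint A(\phi+\vartheta)^{-d/2}A(\phi-\vartheta)^{-d/2}\sin^{d-2}\vartheta\,d\phi\,d\vartheta.$$

Use $2r\sin\vartheta\le A(\phi+\vartheta)+A(\phi-\vartheta)$ and change variables to $\phi\pm\vartheta$. This gives

$$I\lesssim1+\int_{\mathbb T}A^{-d/2}\int_{\mathbb T}A^{d/2-2}.$$

For $d=2$, both factors are $O(\log N)$. For $d\ge3$, the first is $O(N^{(d-2)/2})$ and the second is bounded. This proves Proposition 9(a). ∎

### B.5 Proof of the Interior Correction

Let $d\ge3$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Put $\chi_\delta(x):=\chi((1-|x|^2)/\delta)$. This cutoff vanishes identically when $\delta\ge1$.

**Step 1: cutting off a ridge bump.** Fix $\phi\in C_c^\infty(\mathbb R)$. For $0<h\le\delta$ and any $(a,b)\in\Theta$, let $g(x):=h\phi((a\cdot x-b)/h)$. We claim that

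$$|\chi_\delta g|_{\mathbb R^d}\lesssim\delta^{-(d-2)/2},\qquad\|(1-\chi_\delta)g\|_{L^p(B)}\lesssim h(h\delta)^{1/p}.\tag{15}$$

A slab of width $O(h)$ meets $B\cap\{1-|x|^2\le2\delta\}$ in volume $O(h\delta)$. For $\delta\le1/4$, this follows from polar coordinates and the bounded density of $a\cdot\xi$. For larger $\delta$ it is immediate. This proves the second bound.

For the first, assume $a=e_1$ and write $x=(x_1,x')$. With $\zeta(s):=\chi(s)-\chi(s/2)$, the cutoff $\chi_\delta$ is the sum of $\zeta((1-|x|^2)/\gamma)$ over $\gamma=2^k\delta<1$, $k\ge0$. Split each summand by a smooth, compactly supported partition of unity

$$\sum_{j\in\mathbb Z^{d-1}}\beta(x'/\sqrt\gamma-j)=1.$$

On the support of $g\,\zeta((1-|x|^2)/\gamma)$, we have $|1-b^2-|x'|^2|\lesssim\gamma$. Thus $x'$ lies within $O(\sqrt\gamma)$ of a sphere of radius at most one in $\mathbb R^{d-1}$. Only $O(\gamma^{-(d-2)/2})$ indices $j$ contribute.

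For a contributing index, the point $x_0:=(b,\sqrt\gamma\,j)$ is bounded, and

$$1-|x|^2=\ell(x)-|x-x_0|^2,\qquad\ell(x):=1+|x_0|^2-2x_0\cdot x.$$

The corresponding piece equals $h\,H\circ A$, where

$$A(x)=\Big(\frac{\ell(x)}\gamma,\ \frac{x_1-b}h,\ \frac{x'}{\sqrt\gamma}-j\Big),\qquad H(y_0,y_1,y')=\phi(y_1)\,\beta(y')\,\zeta\Big(y_0-\frac{h^2}\gamma y_1^2-|y'|^2\Big).$$

Since $h^2/\gamma\le1$, these functions $H$ have uniformly bounded supports and derivatives. The linear part of $A$ has norm $O(1/h)$. By Lemma 2(a,b), each piece has cost $O(1)$. Summing over $j$ and $\gamma$ proves (15).

**Step 2: decomposing the residual.** Extend $e$ to $\mathbb R^d$ by (13), with $R_\psi=0$ outside $[-1,1]$. Let $\eta$ be a smooth radial probability density supported in $B$, and let $\bar\eta$ be its one-dimensional marginal. For $j\ge0$, put

$$h_j:=2^{-j}/(4N),\qquad\delta_j:=2^j/N,\qquad\eta_j:=h_j^{-d}\eta(\cdot/h_j).$$

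Set $e_0:=\eta_0*e$ and $e_j:=(\eta_j-\eta_{j-1})*e$ for $j\ge1$. Then $e=\sum_je_j$ uniformly, and

$$e_0(x)=\iint h_0\,\bar\eta\Big(\frac{a\cdot x-t}{h_0}\Big)\frac{R_\psi(t)}{h_0^2}\,dt\,d\mu(\theta),$$

$$e_j(x)=\iint h_j\,\phi\Big(\frac{a\cdot x-t}{h_j}\Big)\,dR_\psi''(t)\,d\mu(\theta)\qquad(j\ge1).$$

Here $\phi:=(\bar\eta-\frac12\bar\eta(\cdot/2))*(\cdot)_+$. It has compact support because the first factor is even and has integral zero. By (14), each $e_j$ is a superposition of ridge bumps of width $h_j$ with total weight $O(\|\mu\|)$.

**Step 3: the correction.** Define the finite sum $F:=\sum_j\chi_{\delta_j}e_j$. Each cutoff is supported at distance at least $1/(2N)>h_0$ from $\partial B$. Hence $F$ depends only on $e|_B$, and so depends linearly on $f$. Set

$$L_N'f:=L_Nf+\mu_F,$$

with $\mu_F$ as in Lemma 2(c). By (15),

$$\|\mu_F\|\lesssim\|\mu\|\sum_j\delta_j^{-(d-2)/2}\lesssim N^{(d-2)/2}\|\mu\|.$$

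Up to an affine function, the error is $e-F=\sum_j(1-\chi_{\delta_j})e_j$. Since $h_j\delta_j=1/(4N^2)$,

$$\|e-F\|_{L^p(B)}\lesssim\|\mu\|\sum_jh_j(h_j\delta_j)^{1/p}\lesssim N^{-1-2/p}\|\mu\|.$$

Taking the infimum over $\mu$ proves Proposition 9(b). ∎

### B.6 Proof of the Exact-Order Theorem

For the upper bound, use Proposition 9(a) with $N\asymp1/\varepsilon$ if $d=2$. If $d\ge3$, use Proposition 9(b) with $N\asymp\varepsilon^{-1/(1+2/p)}$.

For the lower bound, let $L$ be admissible in the definition of $\Lambda_p(\varepsilon)$. Since $\|\sigma_\theta\|_B\le3$ on $\Theta_0$, the map

$$g\longmapsto L\Big[\int g(\theta)\sigma_\theta\,d\theta\Big]$$

has norm at most $3\|L\|$ from $L^1(\Theta_0)$ to $\mathcal M(\Theta)=C_0(\Theta)^*$. By the Dunford–Pettis representation of operators from $L^1$ into the dual of a separable space, it equals $g\mapsto\int g(\theta)\nu_\theta\,d\theta$ for a weak-\* measurable family with $\|\nu_\theta\|\le3\|L\|$. Proposition 6(a) shows that this family is consistent.

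Let $\varphi\in L^\infty(B)$ annihilate affine functions and satisfy $\|\varphi\|_{p'}\le1$. The function $\theta'\mapsto\int\sigma_{\theta'}\varphi$ belongs to $C_0(\Theta)$. Thus, for every $g\in L^1(\Theta_0)$,

$$\Big|\int g(\theta)\int_B\big(S[\nu_\theta]-\sigma_\theta\big)\varphi\;d\theta\Big|\le3\varepsilon\|g\|_1.$$

The inner integral is therefore at most $3\varepsilon$ in modulus for almost every $\theta$.

By duality, $[h]_p$ is the supremum of $\int h\varphi$ over these $\varphi$. For bounded $h$, a fixed countable $L^1$-dense subset of them suffices. Hence $[S[\nu_\theta]-\sigma_\theta]_p\le3\varepsilon$ almost everywhere. Proposition 8 gives

$$\|L\|\gtrsim\kappa_{d,p}(3\varepsilon)\asymp\kappa_{d,p}(\varepsilon).\qquad∎$$
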